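# A Complexity Study of the Factorial Barrier in Resource-Constrained Project Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Resource-Constrained Project Scheduling Problem (RCPSP) with $n$ jobs can be solved by enumerating $n!$ job orders. We study whether such a running time is necessary. Our main result is an unconditional reduction: a 3-SAT formula with $N$ clauses can be decided by solving $2^{O(N/\log N)}$ scheduling instances with only $O(N/\log N)$ jobs each. With binary encoded numbers, this holds for one resource without precedence constraints, for $P|prec|C_{max}$, and for the job shop problem with recirculation, where operations count as jobs. With many resources, it holds for polynomially bounded numbers.

Under a hypothesis on sparse systems of knapsack equations, which is implied by the Exponential Time Hypothesis, the optimal running time for all these problems is therefore $n^{\Theta(n)}$. Under the same hypothesis, $\Theta(n\log n)$ binary variables are necessary and sufficient for a mixed-binary model that is constructed in polynomial time.

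For polynomially bounded processing times we also prove a converse. The RCPSP can be solved in time $n^{\varepsilon n}$ for every $\varepsilon>0$, up to polynomial factors, if and only if Boolean constraint systems of total arity $N$, given by truth tables of arity at most $N^{1-\delta}$, can be solved in subexponential time for every $\delta>0$.

## 1 Introduction

An instance of the RCPSP consists of non-preemptive jobs $\mathcal J=\{1,\dots,n\}$ with processing times $p_j\in\mathbb Z_{>0}$, precedence pairs $\mathcal P\subseteq\mathcal J\times\mathcal J$, and renewable resources $\mathcal R$. Resource $k$ has capacity $R_k\in\mathbb Z_{>0}$, of which job $j$ occupies $r_{jk}\in\mathbb Z_{\ge0}$ units while it runs. Start times $S_j\ge0$ form a feasible schedule if

$$\sum_{j:\,S_j\le t<S_j+p_j} r_{jk}\le R_k\quad\forall t\ge0,\ k\in\mathcal R,\qquad\qquad S_i+p_i\le S_j\quad\forall (i,j)\in\mathcal P .$$

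The goal is to minimize the makespan $C_{max}=\max_j(S_j+p_j)$. The decision version asks whether a given integer deadline can be met. We consider four special cases, each with a parameter $m$.

- **(A)** There is one resource and $\mathcal P=\emptyset$. The deadline is at most $m$.
- **(B)** The problem $P|prec|C_{max}$ with at most $m$ machines, that is, one resource with unit demands.
- **(C)** The job shop problem $J||C_{max}$ with at most $m$ machines. The precedence constraints form chains, and every job needs one prescribed machine. Consecutive jobs of a chain use different machines, but a chain may return to a machine. Thus $n$ is the number of operations.
- **(D)** There are arbitrarily many resources, all demands lie in $\{0,1\}$, and the precedence constraints form chains. The deadline is at most $m$.

Numbers are encoded in binary and logarithms have base two. The notation $O^*$ suppresses factors that are polynomial in the input length.

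*Compact Models.* The size of the time-indexed model of Pritsker et al. (1969) grows with the time horizon. This has motivated compact Mixed-Integer Programming (MIP) models, such as the flow model of Artigues et al. (2003) and the event-based models of Koné et al. (2011). Tesch (2017) strengthens the latter, introduces a further event-based model and orders them by their linear relaxations. These event-based models have between $n^2$ and $\Theta(n^3)$ binary variables. Tesch also examines how to shrink them by limiting the number of events, or the number of events that one job can span. This leads to the question of how small the discrete part of an exact model, or the search space of any exact method, can be.

*Exact Exponential Algorithms.* Applying the serial schedule generation scheme to all job orders solves the RCPSP in time $O^*(n!)$, see Kolisch (1996). For many related problems, enumerating orders can be replaced by enumerating subsets. This gives time $O^*(2^n)$ for single machine sequencing (Held and Karp 1962) and for partition problems such as bin packing (Björklund et al. 2009). Nederlof et al. (2022) solve (B) with unit processing times in time $O(1.995^n)$. The dynamic program of Gromicho et al. (2012) for job shops has to keep many partial schedules per subset. To our knowledge, a running time of $2^{O(n)}$ has neither been achieved nor been conditionally excluded for any of (A)–(D).

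*Lower Bounds.* The Exponential Time Hypothesis (ETH) excludes time $2^{o(n)}$ for a wide range of scheduling problems (Chen et al. 2013; Jansen et al. 2016). Bringmann et al. (2026) give tight conditional bounds for pseudopolynomial algorithms on parallel machines. Bounds of the form $n^{\Omega(n)}$ are known under the ETH for channel assignment (Socała 2016) and for graph homomorphism and subgraph isomorphism (Cygan et al. 2017).

Jansen (2026) reports recently announced subexponential algorithms for 3-SAT, which would refute the ETH, and notes that the most far-reaching recent claims still await independent verification. We neither use nor assess these claims. Instead, we state our reductions unconditionally and derive the lower bounds from two formally weaker hypotheses that we introduce in Section 2.

*Contribution.* We show that $O(N/\log m)$ jobs suffice to encode a formula with $N$ clauses in each of (A)–(D), after branching into $2^{O(N/\log m)}$ cases (Theorem 1). Here $m$ may range from a large constant to a small power of $N$. The reductions apply not only to clauses, but also to long knapsack equations and, for (D), to arbitrary truth tables. The instances of (A) have large demands and those of (B) and (C) have large processing times. The instances of (D) contain only small numbers.

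Consequently, a $2^{O(n)}$ algorithm for any of these problems would solve 3-SAT with $N$ clauses in time $2^{O(N/\log N)}$. Under our hypotheses, the problems require time $n^{\Omega(n)}$, and time $m^{\Omega(n)}$ for every large fixed $m$ (Theorem 2). Both bounds are tight up to the constant in the exponent, and they yield a tight bound on the number of binary variables in compact models. For the RCPSP with polynomially bounded processing times, the weaker of the two hypotheses is equivalent to the lower bound (Theorem 3).

Two ideas come from Cygan et al. (2017): packing bits into words of logarithmic length, and enumerating how often each value occurs. The main new difficulty is that a job in (A)–(C) carries essentially one number, which must act in different equations depending on where the job is placed. We resolve it with the dense graphs of Alon et al. (2013) that decompose into few induced matchings. Birk et al. (1993) used such decompositions in a related way, to avoid interference on shared communication channels.

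*Outline.* Section 2 introduces the source problems of our reductions. Section 3 contains the central construction, and Section 4 gives the reductions to (A)–(D). The running time bounds and the converse follow in Section 5. Section 6 treats compact models, and Section 7 lists open questions.

## 2 Binary Systems

A *binary system* consists of 0/1 variables and constraints, each of which involves at least one variable. We use two kinds.

- In a *table system*, every constraint is given by its truth table. The length of a constraint is its number of variables.
- In a *knapsack system*, every constraint is a linear equation with integer data. Its length is its number of variables plus the bit length of the largest absolute value among its coefficients and its right-hand side.

The *length* of a system is the sum of the lengths of its constraints, and its *width* is their maximum.

### 2.1 Hypotheses

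By the sparsification lemma of Impagliazzo et al. (2001), the ETH is equivalent to the following statement: for some $\gamma>0$, no algorithm decides 3-SAT formulas with $N$ clauses in time $O(2^{\gamma N})$. We weaken it by admitting much wider constraints.

**Knapsack Hypothesis (KH).** There are $\gamma,\delta\in(0,1)$ such that no algorithm decides all knapsack systems of length at most $N$ and width at most $N^{1-\delta}$ in time $O(2^{\gamma N})$.

**Table Hypothesis (TH).** The same statement holds for table systems.

**Proposition 1.** *The ETH implies KH, and KH implies TH.*

*Proof.* A clause with at most three literals is satisfied if and only if the sum of its literals and of two new 0/1 variables can be made equal to three. Hence a formula with $N$ clauses gives a knapsack system of length at most $7N$ and width at most $7$. A knapsack system of width at most $N^{1-\delta}$ can be tabulated in time $2^{o(N)}$, and this increases neither its length nor its width. $\square$

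### 2.2 Grid Form

We first arrange the variables in a square grid, so that every constraint sees only one row or one column.

**Lemma 1.** *Consider a binary system of length at most $N$ and width at most $L$, where $L\ge3$. Let $K,w$ be positive integers with $KL\le N$ and $K^2w\le N$. In polynomial time we can compute a system of the same kind that is solvable if and only if the given one is, and that has the following properties.*

1. *Its variables are the bits of words $x_{efi}\in\{0,\dots,2^w-1\}$ with $1\le e,f\le K$ and $1\le i\le W$, where $K^2W\le34N/w$.*
2. *Every constraint has at most $L$ variables. It belongs either to a row $e$ and involves only words with first index $e$, or to a column $f$ and involves only words with second index $f$.*
3. *The constraints of each row and of each column have total length $O(N/K)$.*

*Proof.* Replace every variable by one copy per occurrence, and link consecutive copies by equality constraints. Now every variable occurs at most three times and the length is at most $4N$. Distribute the constraints over $K$ rows, always choosing a row of smallest total length. Every row receives length at most $4N/K+L\le5N/K$.

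Next, give every occurrence of a variable its own bit. We assign the variables to columns one after the other. A bit lies in cell $(e,f)$ if its constraint is in row $e$ and its variable is in column $f$. Call a cell full if it contains at least $30N/K^2$ bits. A row has at most $K/6$ full cells, and the next variable meets at most three rows. So there is a column in which none of these rows has a full cell, and we choose it. In the end, every cell has at most $30N/K^2+3\le33N/K^2$ bits.

For every variable with two or three bits, add to its column the constraint that these bits are equal. As an equation it reads $y_1-y_2=0$ or $2y_1-y_2-y_3=0$. Every column thus has length $O(N/K)$. Finally, pad every cell with unconstrained bits and cut it into $W=\lceil33N/(K^2w)\rceil$ words of $w$ bits. $\square$

### 2.3 Supplies

Suppose that $\nu$ objects are partitioned into classes and that each object is to receive one of $q$ values. A *supply* prescribes for every class a multiset of values whose cardinality is the size of the class. Every assignment of values arises from a supply by distributing each multiset over its class.

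Let $\theta$ be $q$ times the number of classes. A supply is a vector of $\theta$ non-negative integers with sum $\nu$. Hence

$$\text{there are at most } 2^{\nu+\theta}\text{ supplies,}\tag{1}$$

and they can be enumerated in polynomial time each. Once the supply is fixed, we need only a constant number of jobs per object, instead of one for every object and value. Our constructions must therefore use so few classes that $\theta=O(\nu)$.

## 3 Interval Assignment Problem

In this section we reduce knapsack systems to an auxiliary problem in which time intervals are fixed and demands are permuted. We call $[s-1,s)$ *period* $s$.

An instance of the *Interval Assignment Problem* (IAP) consists of

- non-empty intervals $I_1,\dots,I_\nu\subseteq[0,T)$ with integer endpoints,
- positive integer sizes $r_1,\dots,r_\nu$ and a profile $b_1,\dots,b_T\in\mathbb Z_{\ge0}$,
- a partition of $\{1,\dots,\nu\}$ into classes such that intervals of the same class have the same length.

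A solution is a permutation $\pi$ that maps every class to itself and satisfies

$$\sum_{i:\ I_i\text{ covers period }s} r_{\pi(i)}=b_s\qquad\forall s=1,\dots,T.\tag{2}$$

### 3.1 Induced Matchings

Let $E\subseteq V\times V$. Two distinct pairs $(x,y),(x',y')\in E$ are in *conflict* if $(x,y')\in E$ or $(x',y)\in E$. A subset of $E$ without conflicts is an *induced matching*. In particular, distinct pairs of an induced matching differ in both components.

The next lemma is a bipartite form of the geometric construction of Alon et al. (2013, Section 2.1). We include a short proof for the parameters that we need.

**Lemma 2.** *There is a constant $d_0$ such that the following holds for $t=32^d$ with $d\ge d_0$. In time polynomial in $t$ we can compute a set $E\subseteq\{1,\dots,t\}^2$ with $|E|\ge t^2/2$ and a partition of $E$ into at most $t^{5/4}$ induced matchings.*

*Proof.* Identify $\{1,\dots,t\}$ with $V=\{0,\dots,31\}^d$. For independent uniform $x,y\in V$, the number $\|x-y\|^2$ is a sum of $d$ independent terms in $[0,2^{10}]$. Let $\mu$ be its mean, let $\Delta=2^{10}\sqrt d$, and define

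$$E=\{(x,y):\ \mu-\Delta\le\|x-y\|^2\le\mu+\Delta\}.$$

The variance is at most $\Delta^2/4$, so $|E|\ge\frac34t^2$ by Chebyshev's inequality.

Group the pairs by their sum $x+y$. There are at most $64^d=t^{6/5}$ groups. Let $(x,y)$ and $(x',y')$ be conflicting pairs of one group. Since $x-y'=x'-y$, we have $(x,y')\in E$ in either case. The parallelogram law gives

$$\|x-x'\|^2=\tfrac12\|x-y\|^2+\tfrac12\|x'-y'\|^2-\|x-y'\|^2\le2\Delta .$$

An integer vector of squared norm at most $2\Delta$ is a sum of at most $2\Delta$ signed unit vectors. There are at most $(2d+1)^{2\Delta}$ such vectors, including zero. Moreover, $x'$ determines $y'$ within a group. Hence a greedy coloring splits every group into at most $(2d+1)^{2\Delta}=2^{o(d)}$ induced matchings. For large $d$, this number is at most $t^{1/20}$. $\square$

### 3.2 Relationship to Knapsack Systems

In the following construction, every word becomes an interval. The word enters its row equation where the interval starts and its column equation where the interval ends. A size must contain the contributions for all intervals of its class, because we do not know which of them it will be assigned to. The induced matchings ensure that the unwanted contributions fall into positions that are not tested at that time.

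**Proposition 2.** *Consider a knapsack system of length at most $N$ and width at most $L$, where $L\ge3$. Let $t=32^d$ with $d\ge d_0$ and $t^5L\le N$. We can enumerate $2^{O(N/d)}$ instances of the IAP with $T=4t$ and $\nu=O(N/d)$, in polynomial time each, such that the system is solvable if and only if one of these instances is.*

*Proof.* Take $E$ from Lemma 2, and let $\chi(e)$ be the induced matching that contains $e\in E$. Put $K=|E|$, $w=2d$ and $q=2^w\le\sqrt t$. Since $K\le t^2$ and $w\le t$, Lemma 1 applies. We index both the rows and the columns by $E$.

*One equation per row and column.* In an equation of length $\ell$, the absolute values of the coefficients and of the right-hand side sum to less than $2^\ell$. Let the equations of a row have lengths $\ell_1,\ell_2,\dots$. Multiply the $j$-th equation by $2^{\ell_1+\dots+\ell_{j-1}}$ and add them up. The resulting equation is equivalent to the original ones, because the residual of a first violated equation $j$ is not divisible by $2^{\ell_j}$. We treat the columns in the same way. After collecting the terms of each word and absorbing the right-hand sides, the system reads

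$$\sum_{f,i}g_{efi}(x_{efi})=0\quad\forall e\in E,\qquad\qquad\sum_{e,i}h_{efi}(x_{efi})=0\quad\forall f\in E.\tag{3}$$

The functions $g_{efi}$ and $h_{efi}$ take integer values of absolute value at most $2^B$, where $B=O(N/K)$.

*Word intervals.* For now, sizes are integer vectors with $2t$ coordinates. For $\tau=1,\dots,2t$, *round* $\tau$ consists of the periods $2\tau-1$ and $2\tau$. Certain pairs of a round and a coordinate are called *tests*. Row $e=(\tau,a)$ has the test $(\tau,a)$, and column $f=(\tau',a')$ has the test $(t+\tau',t+a')$.

The word $(e,f,i)$ with $e=(\tau,a)$ and $f=(\tau',a')$ receives the interval $[2\tau-1,\,2(t+\tau')-1)$ and the class

$$\big(\chi(e),\ \chi(f),\ \tau'-\tau,\ i\big).$$

Intervals of one class have equal length. Within a class, $a$ determines the word. Indeed, it determines $e$ in the matching $\chi(e)$, hence $\tau$ and $\tau'$, and hence $f$ in the matching $\chi(f)$. In the same way, $a'$ determines the word.

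So for a class $c$ and a value $v\in\{0,\dots,q-1\}$, the following vector $\rho(c,v)$ is well defined. For every word $(e,f,i)$ of $c$, it has the entry $g_{efi}(v)$ in coordinate $a$ and the entry $h_{efi}(v)$ in coordinate $t+a'$. All other entries are zero.

Given values $x$ for all words, place the vector $\rho(c,x_{efi})$ on the interval of each word $(e,f,i)$, where $c$ is its class. Let $\Lambda_a(s)$ be the sum of coordinate $a$ over the word intervals that cover period $s$. We claim that $x$ solves (3) if and only if

$$\Lambda_a(2\tau-1)=\Lambda_a(2\tau)\qquad\text{for every test }(\tau,a).\tag{4}$$

Consider the test of a row $e=(\tau,a)$. No word interval ends at time $2\tau-1$. The intervals that start there belong to words in rows of the form $(\tau,\tilde a)$. A word of row $e$ contributes $g_{efi}(x_{efi})$ to coordinate $a$.

A word of a row $(\tau,\tilde a)$ with $\tilde a\ne a$ contributes zero. Otherwise its class would contain a word of some row $(\hat\tau,a)$. Then $(\tau,\tilde a)$ and $(\hat\tau,a)$ would be distinct pairs of one induced matching, although $(\tau,a)\in E$ puts them in conflict. Therefore

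$$\Lambda_a(2\tau)-\Lambda_a(2\tau-1)=\sum_{f,i}g_{efi}(x_{efi}).$$

At the test of a column $f$, word intervals end and none starts. The same argument shows that the difference is $-\sum_{e,i}h_{efi}(x_{efi})$. This proves the claim.

*Slack intervals.* Let $H$ be the smallest integer with $Q:=q^H/2>K^2W2^B$. Then $|\Lambda_a(s)|<Q$ always holds. Since $N/K\ge\sqrt N$ and $N/K\ge w$, we have $H=O(N/(Kw))$.

For every round $\tau$, coordinate $a$ and digit position $l\in\{0,\dots,H-1\}$, we add slack intervals as follows. If $(\tau,a)$ is a test, we add one interval of length two that covers the round. Otherwise we add the two periods of the round as separate intervals. The class of a slack interval is given by $a$, $l$ and its length. For such a class $c$, the vector $\rho(c,v)$ has the entry $vq^l$ in coordinate $a$ and is zero elsewhere.

Now we require that, in every period, every coordinate sums to $Q$. The values of the slack intervals for coordinate $a$ and period $s$ must then be the $H$ digits in base $q$ of the number $Q-\Lambda_a(s)$, which lies between $0$ and $q^H-1$. The two periods of a round share these digits exactly at the tests. Hence suitable slack values exist if and only if (4) holds. So (3) is solvable if and only if some assignment of values to all intervals meets the requirement.

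*Counting.* There are $K^2W=O(N/w)$ word intervals and at most $8t^2H\le16KH=O(N/w)$ slack intervals. There are at most $(t^{5/4})^2\cdot2t\cdot W$ word classes and at most $4tH$ slack classes. With $q\le\sqrt t$ we obtain

$$\theta\le2t^4W+4t^2H\le8K^2W+8KH=O(N/w).$$

By (1), there are $2^{O(N/d)}$ supplies. Each supply gives one instance, in which the sizes of class $c$ are the vectors $\rho(c,v)$ for the values $v$ in its multiset.

*From vectors to numbers.* For any assignment of values, every coordinate sum differs from $Q$ by less than $2Q$. Hence the map $z\mapsto\sum_az_a(2Q)^{a-1}$ turns the requirement for a period into an equivalent equation between integers. Finally, add a common constant to all sizes to make them positive. Add the same constant to $b_s$ once for each interval that covers period $s$. All resulting numbers have $O(N)$ bits. $\square$

## 4 Scheduling Problems

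In this section we reduce the IAP to (A), (B) and (C), and table systems to (D). If a construction detects that its input has no solution, it returns a fixed infeasible instance.

We may always assume integer start times, since rounding all start times down preserves feasibility. This is clear for the precedence constraints. For the resources, the jobs that cover period $s$ after rounding satisfy $S_j<s\le S_j+p_j$, so they were all running just before time $s$.

### 4.1 One Resource

**Lemma 3.** *An IAP instance with $T\ge2$ can be transformed in polynomial time into an equivalent instance of (A) with deadline $T$ and at most $\nu+2T$ jobs.*

*Proof.* We first use vector demands. Call a schedule in $[0,T)$ *perfect* if the total demand equals the capacity vector in every period. Let $\nu_{cs}$ be the number of intervals of class $c$ that cover period $s$, and let $Z=\max\{\nu,b_1,\dots,b_T\}$.

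We use a size coordinate and one coordinate per class, all with capacity $Z$. Job $i\in\{1,\dots,\nu\}$ has the length of $I_i$ as its processing time. It has demand $r_i$ in the size coordinate and demand one in the coordinate of its class. For $s=1,\dots,T$, a job $F_s$ of length one has demand $Z-b_s$ in the size coordinate and demand $Z-\nu_{cs}$ in the coordinate of each class $c$.

To fix the order of the jobs $F_s$, let $X$ range over the empty set, the sets $\{1,\dots,s\}$ with $1\le s<T$, and the set $\{2,\dots,T\}$. For each $X$ we add a coordinate of capacity one. It is used by all $F_s$ with $s\notin X$ and, if $X\ne\emptyset$, by a new job $G_X$ of length $|X|$.

A solution $\pi$ gives a perfect schedule: run job $\pi(i)$ in $I_i$, job $F_s$ in period $s$, and job $G_X$ in the periods of $X$.

Conversely, consider a perfect schedule. The coordinate of $X=\emptyset$ forces exactly one job $F_s$ into each period. For every other $X$, the jobs $F_s$ with $s\in X$ occupy exactly the periods of $G_X$, so they are consecutive. The set $\{2,\dots,T\}$ shows that $F_1$ is first or last. After reversing time if necessary, it is first. The sets $\{1,\dots,s\}$ then force $F_s$ into period $s$.

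Hence exactly $\nu_{cs}$ jobs of class $c$ run in period $s$. These jobs have equal length, so the numbers $\nu_{cs}$ determine, by induction on $s$, how many of them start at each time. Thus they occupy exactly the intervals of class $c$. The size coordinate gives (2).

Finally, read all vectors as numbers in a base that exceeds $Z$ and the sum of all entries of all demand vectors. This gives a single resource with capacity $R$. No carries occur, so a set of jobs has total demand $R$ if and only if its demand vectors sum to the capacity vector. If the total work, that is, the sum of processing time times demand over all jobs, differs from $RT$, then no perfect schedule exists. Otherwise every feasible schedule of makespan at most $T$ uses the full capacity in every period, and so it is perfect. $\square$

### 4.2 Parallel Machines and Job Shops

For (B) and (C), the sizes must be encoded in processing times. We represent every time point of the IAP by a chain of jobs whose accumulated delay adds up the relevant sizes.

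Let $r^*=\max_ir_i$ and $b_0=b_{T+1}=0$. For $v\in\{0,\dots,T\}$ define

$$\ell_v(\pi)=\sum_{i:\ I_i\text{ starts at }v}r_{\pi(i)}+\sum_{i:\ I_i\text{ ends at }v}(r^*-r_{\pi(i)}),$$

$$\beta_v=b_{v+1}-b_v+r^*\cdot|\{i: I_i\text{ ends at }v\}|.$$

Taking differences shows that (2) holds if and only if $\ell_v(\pi)=\beta_v$ for all $v$. Both families of numbers sum to $\eta:=\nu r^*$. Therefore (2) is equivalent to

$$\ell_v(\pi)\le\beta_v\qquad\forall v=0,\dots,T.\tag{5}$$

If some $\beta_v$ is negative, there is no solution. So assume $0\le\beta_v\le\eta$ for all $v$, and put $u=2\eta$.

*Blocks.* Let $c(i)\in\{1,\dots,\nu\}$ be the number of the class of $i$, and set

$$\lambda_{2i-1}=(2\nu+2c(i)-1)\,u,\qquad\lambda_{2i}=(2\nu+2c(i))\,u.$$

Thus $(2\nu+1)u\le\lambda_k\le4\nu u$ for all $k$. We divide a time axis $[0,D_0)$ into blocks $1,\dots,2\nu$, with a gap of length $u$ before the first block, between consecutive blocks and after the last block. Block $k$ is an interval $[\sigma_k-u,\ \sigma_k+\lambda_k+u)$ and has three consecutive parts of lengths $u$, $\lambda_k$ and $u$. Block $2i-1$ *belongs* to the start point of $I_i$, and block $2i$ belongs to its end point. The deadline is $D=D_0+\eta$.

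*Chains.* For every $v\in\{0,\dots,T\}$ we create a chain of jobs whose *reference intervals* partition $[0,D_0)$ in chronological order. The three parts of each block $k$ that belongs to $v$ give an opening job $O_k$, a holding job $H_k$ and a closing job $C_k$. Every maximal interval outside these blocks gives a waiting job. The processing time of a job is the length of its reference interval, except that the last waiting job is lengthened by $\eta-\beta_v$. So chain $v$ has total length $D-\beta_v$.

*Pieces.* For every $j\in\{1,\dots,\nu\}$ we create two more jobs, called pieces. Piece $2j-1$ has length $\lambda_{2j-1}+r_j$. It precedes piece $2j$, which has length $\lambda_{2j}+r^*-r_j$.

*The job shop instance.* The waiting and holding jobs of chain $v$ use a private machine $M_v$. All opening jobs, closing jobs and pieces use one shared machine. Between pieces $2j-1$ and $2j$ we insert a job of length one on one further machine, which is common to all $j$. There are $T+3$ machines.

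*The parallel machine instance.* There are $T+2$ identical machines and no inserted jobs. Every opening and closing job is present in two copies, which have the same predecessors and successors and are not related to each other.

Both instances have $O(\nu+T)$ jobs.

**Lemma 4.** *The following statements are equivalent.*

1. *The IAP instance has a solution.*
2. *The job shop instance has a schedule of makespan at most $D$.*
3. *The parallel machine instance has a schedule of makespan at most $D$.*

*Proof.* The *delay* of a job in chain $v$ is its start time minus the start of its reference interval.

$(1\Rightarrow2)$. Let $\pi$ be a solution. Start piece $2\pi(i)-1$ together with $H_{2i-1}$, and piece $2\pi(i)$ together with $H_{2i}$. Run every chain from time zero without interruption, except that $C_k$ waits for the piece that started with $H_k$. Since $\pi$ preserves classes, the delay grows by $r_{\pi(i)}$ in block $2i-1$ and by $r^*-r_{\pi(i)}$ in block $2i$. So chain $v$ accumulates the delay $\ell_v(\pi)=\beta_v$ and ends at time $D$.

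On the shared machine, the three jobs of block $k$ run one after the other within $[\sigma_k-u,\ \sigma_k+\lambda_k+u+\eta)$. These intervals are disjoint because $\eta<u$. Each inserted job runs directly after its first piece, during the corresponding closing job.

$(2\Rightarrow3)$. Delete the inserted jobs and their machine. While an opening or closing job of chain $v$ is running, $M_v$ is idle and can process the second copy.

$(3\Rightarrow1)$. Consider a schedule of makespan at most $D$. Along chain $v$, the delays are non-decreasing and lie in $[0,\beta_v]\subseteq[0,\eta]$. Hence a job with reference interval $[\alpha,\omega)$ is running throughout $[\alpha+\eta,\omega)$.

For each of the $T$ chains to which block $k$ does not belong, the reference interval of one waiting job contains the block and both adjacent gaps. So these $T$ waiting jobs run throughout block $k$. It follows that

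$$\text{at most two further jobs run at any time in block }k.\tag{6}$$

*Position of the pieces.* Both copies of $O_k$ run during $[\sigma_k-\eta,\sigma_k)$, and both copies of $C_k$ run during $[\sigma_k+\lambda_k+\eta,\ \sigma_k+\lambda_k+u)$. By (6), no piece runs at these times. The rest of $[0,D)$ consists of the *windows* $[\sigma_k,\ \sigma_k+\lambda_k+\eta)$ and of intervals of length $u+\eta$. The latter are too short for a piece, so every piece lies in a window.

Every piece is longer than half of any window, so it runs at the midpoint of its window. The job $H_k$ also runs at the midpoint of window $k$. By (6), a window contains at most one piece. There are $2\nu$ pieces and $2\nu$ windows, so each window contains exactly one.

If piece $k'$ lies in window $k$, then $\lambda_{k'}\le\lambda_k+\eta$. Both $\lambda_{k'}$ and $\lambda_k$ are multiples of $u>\eta$, so $\lambda_{k'}\le\lambda_k$. Summing over all pieces shows that equality always holds. Hence piece $2j-1$ lies in a window $2i-1$ and piece $2j$ lies in a window $2i'$, where $c(i)=c(i')=c(j)$. The precedence constraint between the two pieces gives $i'\ge i$. Both $j\mapsto i$ and $j\mapsto i'$ are permutations, so $i'=i$ for all $j$. Setting $\pi(i)=j$ defines a class-preserving permutation.

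*Accumulated delays.* Let block $k$ belong to $v$. Let $\delta^-$ and $\delta^+$ be the delays of the waiting jobs of chain $v$ directly before and after this block. Both copies of $O_k$ have delay at least $\delta^-$, so they run throughout $[\sigma_k-\eta,\ \sigma_k+\delta^-)$. Both copies of $C_k$ have delay at most $\delta^+$, so they run throughout $[\sigma_k+\lambda_k+\delta^+,\ \sigma_k+\lambda_k+u)$.

By (6), the piece in window $k$ avoids both intervals. It contains the midpoint of the window, so it lies between them. Thus its length exceeds $\lambda_k$ by at most $\delta^+-\delta^-$. Over the blocks of $v$, these excesses sum to $\ell_v(\pi)$, while the differences $\delta^+-\delta^-$ telescope to at most $\beta_v$. This is (5). $\square$

### 4.3 Small Numbers

With many resources, every constraint can have resources of its own. Then neither large numbers nor induced matchings are needed.

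**Lemma 5.** *Consider a table system of length at most $N$ and width at most $L$, where $L\ge3$. Let $K\ge2$ satisfy $K^3L\le N$. We can enumerate $2^{O(N/\log K)}$ instances of (D), in polynomial time each, such that the system is solvable if and only if one of them is feasible. Each instance has deadline $2K+1$, has $n=O(N/\log K)$ jobs, and satisfies $p_j\le n$ and $R_k\le L$.*

*Proof.* Apply Lemma 1 with $w=\lfloor\log K\rfloor$. The class of the word $(e,f,i)$ is $(f-e,i)$. A class has at most one word in each row and at most one in each column. There are fewer than $2KW$ classes and at most $K$ values. By (1), there are $2^{O(N/w)}$ supplies, and we construct one instance for each.

A chain $F_1,\dots,F_{2K+1}$ of jobs of length one forces $F_s$ into period $s$. For every value in the multiset of a class $(\lambda,i)$, counted with multiplicity, we create a chain of three jobs. It consists of a *row job* of length one, a job of length $K+\lambda$ without demands, and a *column job* of length one. The chain *carries* this value.

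Every class gets two resources of capacity one. The first is used by its row jobs and by all $F_s$, except those where $s$ is the row of a word of the class. The second is used by its column jobs and by all $F_s$, except those where $s-K-1$ is the column of a word of the class.

Hence the row jobs of class $(\lambda,i)$ occupy exactly the periods $e$, and its column jobs exactly the periods $K+1+f$, where $(e,f,i)$ ranges over the class. In each chain these two periods differ by at least $K+1+\lambda$. The average difference is exactly $K+1+\lambda$, so equality always holds. Thus the schedules correspond to the ways of distributing the supply over the words.

Now take a constraint of row $e$ and an assignment $y$ of its bits that violates it. These bits lie in $z\le L$ words, which have distinct classes. Add a resource of capacity $z$. It is used by $F_e$ and, for each of the $z$ words, by those row jobs of its class whose carried value agrees with $y$ on the relevant bits of that word. At most one row job per class runs at a time. So this resource is overloaded if and only if the values assigned to row $e$ agree with $y$. The constraints of column $f$ are treated in the same way, using column jobs and $F_{K+1+f}$.

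There are $n=3K^2W+2K+1$ jobs, and all processing times are less than $2K$. $\square$

## 5 Running Time Bounds

### 5.1 Lower Bounds

We now combine the reductions. The first two statements need no hypothesis.

**Theorem 1.** *There are constants $C$ and $m_0$ with the following property. Consider a knapsack system of length at most $N$ and width at most $L$, where $L\ge3$, and an integer $m\ge m_0$ with $m^5L\le N$. For each of (A), (B) and (C) we can enumerate at most $2^{CN/\log m}$ instances with parameter $m$ and at most $CN/\log m$ jobs, such that the system is solvable if and only if one of these instances is feasible. The time per instance is polynomial in $N$ and the input length. The same holds for table systems and (D).*

*Proof.* Let $t=32^d$ be the largest power of $32$ with $4t+3\le m$. For large $m_0$ we have $d\ge d_0$ and $d=\Theta(\log m)$. Apply Proposition 2, and then Lemma 3 or Lemma 4. The number of jobs is $O(\nu+T)=O(N/\log m)$. For (D), apply Lemma 5 with $K=\lfloor(m-1)/2\rfloor$. $\square$

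A formula with $N$ clauses gives systems of both kinds with length $O(N)$ and constant width. Choosing $m=\Theta(N^{1/5})$ yields the following.

**Corollary 1.** *For each of (A)–(D), a 3-SAT formula with $N$ clauses can be decided by solving $2^{O(N/\log N)}$ instances with $O(N/\log N)$ jobs. If one of these problems can be solved in time $O^*(2^{O(n)})$, then such formulas can be decided in time $2^{O(N/\log N)}$.*

**Theorem 2.** *Assume KH. Then there are $c>0$ and $m_1$ such that each of (A), (B) and (C) has the following properties.*

1. *It cannot be solved in time $O^*(n^{cn})$ when $m$ is part of the input.*
2. *For every fixed $m\ge m_1$, it cannot be solved in time $O^*(m^{cn})$.*

*For (D), the same holds under TH, even if $p_j\le n$ for all jobs. In particular, all these statements hold under the ETH.*

*Proof.* Take $\gamma$ and $\delta$ from the hypothesis, and choose $0<c<\gamma\delta/(6C)$. Consider a system of length at most $N$ and width at most $L=N^{1-\delta}$, where $N$ is large. The instances from Theorem 1 have encoding length $2^{o(N)}$, so all polynomial factors are $2^{o(N)}$.

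For the first statement, let $m=\lfloor N^{\delta/5}\rfloor$. Then $\log m\ge\frac\delta6\log N$ and $n\le N$, so $n\log n\le6CN/\delta$. There are $2^{o(N)}$ instances. An $O^*(n^{cn})$ algorithm would decide the system in time $2^{(6cC/\delta+o(1))N}$, which contradicts the hypothesis.

For fixed $m\ge m_0$, the condition $m^5L\le N$ holds for large $N$. An $O^*(m^{cn})$ algorithm would decide the system in time $2^{(C/\log m+cC+o(1))N}$. This is a contradiction as soon as $C/\log m<\gamma/2$.

The bound on the processing times in (D) is part of Lemma 5. The last claim follows from Proposition 1. $\square$

An integer schedule with deadline $m$ has at most $m$ different start times. So under KH, reducing the number of events to a large constant $m$ still leaves a running time of $m^{\Omega(n)}$, even for one resource.

### 5.2 Upper Bounds

For (A) and (D), enumerating all integer start times takes time $O^*(m^n)$. For (B) and (C) the horizon can be exponentially large, but the number of machines limits the search in a similar way.

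**Proposition 3.** *If every job set that respects the capacities has at most $m$ elements, then the RCPSP can be solved in time $O^*((m+1)^{O(n)})$.*

*Proof.* We may assume $m\le n$. Take an optimal integer schedule with the smallest sum of start times. Every job starts at time zero or at the completion time of another job, since otherwise it could start one unit earlier.

A *state* consists of a set $F$ of finished jobs, a set $A$ of active jobs, a current time $\tau$, and the completion times of the active jobs. There are two kinds of transitions.

- Start a new job $j$ at time $\tau$, provided that its predecessors are in $F$ and $A\cup\{j\}$ respects the capacities.
- Move an active job with the smallest completion time to $F$, and set $\tau$ to that time.

Every path from the empty state at time zero to a state with $F=\mathcal J$ gives a feasible schedule. The optimal schedule above arises in this way. So it suffices to search the reachable states, and we bound their number.

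Fix a path to a state. The parent of a started job is the job that was finished last before its start, or a root if there is none. Every completion time is the sum of the processing times on a root path of this tree. Mark the active jobs and the job that was finished last, and label the at most $m+1$ marks in a fixed way. For a job $j$, let $Y_j$ be the set of marks in its subtree, with $Y_j=\emptyset$ if $j$ has not started. The time that the state stores for a mark $y$ equals $\sum_{j:\,y\in Y_j}p_j$.

The non-empty sets $Y_j$ form a laminar family on at most $m+1$ points. Such a family has at most $2m+1$ members, and they are intervals in a suitable order of the points. So there are $(m+1)^{O(m)}$ families, and each allows at most $(2m+2)^n$ maps $j\mapsto Y_j$. Together with the $3^n$ choices of $F$ and $A$, this gives $(m+1)^{O(n)}$ states. $\square$

**Corollary 2.** *Under KH, the optimal running time for each of (A)–(D) is $n^{\Theta(n)}$, and it is $m^{\Theta(n)}$ for every large fixed $m$, up to factors polynomial in the input length. The constants in the exponents do not depend on $m$.*

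### 5.3 Relationship to Table Systems

Next we show that the assumption TH cannot be avoided when processing times are polynomially bounded.

Every job has a start event and an end event. The *key* of an event consists of its time, its type and its job index. The *event list* of a schedule contains the $2n$ events in lexicographic order of their keys, where end events come before start events at equal times. A job is *open* in a prefix of the list if the prefix contains its start but not its end.

**Lemma 6.** *A schedule is feasible if and only if, in its event list, the end of $i$ precedes the start of $j$ for all $(i,j)\in\mathcal P$, and the open jobs of every prefix respect the capacities.*

*Proof.* The first condition is equivalent to the precedence constraints. The jobs that run at time $\tau$ are the open jobs of the prefix of all events up to time $\tau$. Conversely, let a prefix end with an event at time $\tau$. If this is an end event, all open jobs run just before $\tau$. If it is a start event, all open jobs run at time $\tau$. $\square$

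**Theorem 3.** *The following statements are equivalent.*

1. *TH is false.*
2. *For all $\varepsilon>0$ and $a\ge1$, the RCPSP with processing times at most $n^a$ can be solved in time $O^*(n^{\varepsilon n})$.*
3. *For all $\varepsilon>0$, problem (D) with processing times at most $n$ can be solved in time $O^*(n^{\varepsilon n})$.*

*Proof.* The second statement contains the third, and the third implies the first by Theorem 2. So assume that TH is false, and fix $\gamma,\delta\in(0,1)$. It suffices to decide whether a deadline $T\le n^{a+1}$ can be met.

Let $K=\lceil n^\delta\rceil$. The event list of an integer schedule can be cut into at most $K$ non-empty segments of at most $\lceil2n/K\rceil$ events. We enumerate all assignments of the events to segments of this size. We also enumerate increasing keys $\kappa_1<\kappa_2<\dots$ for the last events of the segments, and we put $\kappa_0=-\infty$. There are at most $K^{2n}n^{O(K)}=n^{(2\delta+o(1))n}$ choices in total.

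For each choice we build a table system. Its variables are the $\beta=\lceil\log(T+1)\rceil$ binary digits of every start time. Segment $s$ gives one constraint on the start times of the jobs that have an event in this segment. The constraint requires the following.

- Each of these jobs ends by time $T$.
- The keys of the events in the segment lie in $(\kappa_{s-1},\kappa_s]$.
- If these events are sorted and appended to the events of the earlier segments, then the conditions of Lemma 6 hold for all start events in the segment and for all prefixes that end in the segment.

The last requirement depends only on the set of earlier events, which is fixed by our choice, and not on their order or times.

In any solution of the system, the event list is the concatenation of the sorted segments. So the schedule is feasible by Lemma 6. Conversely, every feasible integer schedule that meets the deadline solves the system for some choice.

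The system has length at most $N=2n\beta$. For large $n$ we have $N\le2(a+2)\,n\log n$, and the width is at most $\lceil2n/K\rceil\beta\le N^{1-\delta/2}$. The tables can be computed in time $O^*(2^{o(N)})$. Since TH is false, the system can be solved in time $O(2^{\gamma N})$. The total time is

$$O^*\big(n^{(2\delta+2\gamma(a+2)+o(1))\,n}\big),$$

which is $O^*(n^{\varepsilon n})$ for small $\gamma$ and $\delta$. $\square$

The second statement allows any number of resources, arbitrary demands and arbitrary precedence constraints. Thus a subexponential method for 3-SAT that extends to all table systems of width $N^{1-\delta}$, for every $\delta>0$, would break the factorial barrier for this whole class.

## 6 Compact Models

Finally, we return to the size of MIP models. Event-based models assign jobs to events with at least $n^2$ binary variables. This assignment can be replaced by a switching network, in the spirit of the use of sorting networks by Goemans (2015).

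Assume $r_{jk}\le R_k$ for all $j$ and $k$. Let $T=\sum_jp_j$, and let $M$ be the power of two with $2n\le M<4n$. Beneš (1964) gives a network of $O(M\log M)$ switches, each of which either passes or exchanges its two inputs, that can realize every permutation of $M$ inputs.

Every wire of the network carries a continuous vector with $1+|\mathcal R|$ entries. Write $r_j=(r_{jk})_{k\in\mathcal R}$ and $R=(R_k)_{k\in\mathcal R}$. The inputs are $(S_j,r_j)$ and $(S_j+p_j,-r_j)$ for all jobs, padded with zero vectors. We denote the outputs by $(t_e,z_e)$ for $e=1,\dots,M$ and put $\Gamma=(T,2R)$. A switch with inputs $u,u'$ and outputs $v,v'$ has one binary variable $y$ and the constraints

$$v+v'=u+u',\qquad-\Gamma y\le v-u\le\Gamma y,\qquad-\Gamma(1-y)\le v-u'\le\Gamma(1-y).\tag{7}$$

The model minimizes $t_M$ subject to (7) for all switches and

$$\begin{aligned}
t_e&\le t_{e+1}&&\forall e=1,\dots,M-1\\
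\textstyle\sum_{e'\le e}z_{e'}&\le R&&\forall e=1,\dots,M\\
S_i+p_i&\le S_j&&\forall(i,j)\in\mathcal P\\
0\le S_j&\le T-p_j&&\forall j\in\mathcal J.
\end{aligned}$$

**Proposition 4.** *This model has $O(n\log n)$ binary variables, and its optimal value is the optimal makespan.*

*Proof.* By (7), the outputs are a permutation of the inputs. For every time $\tau$, the outputs with $t_e\le\tau$ form a prefix, and their vectors $z_e$ sum to the resource consumption at time $\tau$. Hence every solution gives a feasible schedule with makespan $t_M$.

Conversely, an optimal schedule has makespan at most $T$. Route the zero vectors to the first outputs and the events to the remaining outputs, in the order of the event list. Any two inputs differ by at most $\Gamma$ in each entry, so (7) holds. The prefix constraints hold by Lemma 6. $\square$

We make no claim about the linear relaxation of this model. Its purpose is to show that the following bound is attained.

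**Corollary 3.** *Assume KH. There is a constant $c>0$ such that, for none of (A)–(D), a polynomial-time algorithm can transform every instance into an equivalent mixed-binary linear program with at most $cn\log n+O(1)$ binary variables.*

*Proof.* Otherwise we could enumerate all values of the binary variables and solve one linear program for each. This takes time $O^*(n^{cn})$ and contradicts Theorem 2. $\square$

The corollary makes no assumption about the meaning of the variables. In particular, it covers every polynomial-time preprocessing of an event-based model.

## 7 Conclusion

We showed that, up to $2^{O(n)}$ branches, $n$ jobs can encode constraint systems of length $\Theta(n\log n)$. This holds already for one resource, for parallel machines with precedence constraints, and for job shops. Under KH, the enumeration of job orders is therefore optimal up to the constant in the exponent, and compact models need $\Theta(n\log n)$ binary variables. For the general RCPSP with polynomially bounded processing times, the factorial barrier exists exactly if TH holds.

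Our reductions to (A)–(C) use large numbers, and it remains open whether these problems admit $2^{O(n)}$ algorithms when all numbers are polynomially bounded. We also leave open the job shop problem without recirculation, and the extension of Theorem 3 to arbitrary processing times.
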